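\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem*{Claim}{Claim}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\LARGE\bf Fixed-time Stability of CAPPA for Sparse Recovery:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Garg and Baranwal that their
Continuous-time Accelerated Proximal Point Algorithm (CAPPA) solves
$\ell_1$-regularized least squares in a time bounded over all initial
conditions. The theorem cannot be proved as stated: we show that its
conclusion holds if and only if the measurement matrix is injective.
Otherwise the settling time is unbounded, even over $1$-sparse initial
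conditions. A short argument, based on one angle estimate, proves (a) the
theorem in every case in which it is true; (b) a uniform bound on each
bounded set of initial conditions, for any matrix; and (c) the full global
conclusion for any matrix, once the soft threshold is saturated. It assumes
a unique minimizer, needs no restricted isometry property, and allows larger
ranges of step-sizes and exponents than the original statement.
\end{abstract}

\section{Introduction}\label{sec:intro}
Sparse Recovery (SR) is the task of estimating a vector $x\in\R^N$ with few
nonzero entries from noisy measurements $y\approx\Phi x$, where
$\Phi\in\R^{M\times N}$ and typically $M<N$. A standard estimate is the
solution $x^*$ of
\begin{equation}\label{eq:P}
  \min_{x\in\R^N}\ \tfrac12\|y-\Phi x\|^2+\lambda\|x\|_1,
  \qquad \lambda>0. \tag{P}
\end{equation}
Differential equations that solve \eqref{eq:P} include the Locally
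Competitive Algorithm \cite{rozell} and its finite-time variant \cite{yu}.
Garg and Baranwal \cite{cappa} designed CAPPA, the system \eqref{eq:cappa}
below, to achieve fixed-time stability (FxTS) in the sense of Polyakov
\cite{polyakov}. It has a step-size $\eta$ and exponents
$0<\alpha_1<1<\alpha_2$. Their main result is the following.

\begin{Claim}[{\cite[Theorem 2]{cappa}}]
Let $\Phi$ have the restricted isometry property (RIP) of order $2s$ with
constant $\delta_{2s}$, and let
$0<\eta\|\Phi\|^2<2(1-\delta_{2s})/(1+\delta_{2s})$. If $\alpha_1$ is close
enough to $1$, then $x^*$ is globally FxTS under CAPPA for all $\alpha_2>1$.
\end{Claim}

The Claim is false whenever $M<N$. Its proof takes a contraction estimate
that is stated for sparse vectors and applies it along trajectories, which
need not stay sparse. Section~\ref{sec:example} gives a counterexample that
can be read on its own. We therefore prove the Claim wherever it is true,
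and give two corrected forms for the remaining cases.

The closest proofs treat strongly monotone or strongly pseudomonotone
variational inequalities, which include \eqref{eq:P} for injective $\Phi$.
The argument of \cite{cappa} comes from \cite{mvip}. The shortest version
known to us, as in \cite[Theorem 3.2]{khan}, already allows all
$\alpha_1\in(0,1)$. These proofs rest on a contraction estimate derived from
the proximal variational inequality. They then bound the two power terms
separately, using estimates of the residual from both sides, and invoke a
fixed-time Lyapunov theorem. General rescalings of stable systems are
studied in \cite{ozaslan,garg26}, and a different, Newton-type flow for
\eqref{eq:P} is proposed in \cite{wu}.

In this paper, we split the velocity into a speed and a direction, so that
the two power terms are never separated. Lemma~\ref{lem:flow} bounds the
angle between that direction and the direction to $x^*$, and obtains the
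settling time from one integral. Theorem~\ref{thm:contraction} supplies the
contraction, in one line when $\Phi$ is injective. Together they give the
main result, Theorem~\ref{thm:main}, and Theorem~\ref{thm:lower} gives its
converse. No result of \cite{cappa}, no fixed-time Lyapunov theorem and no
error-bound theorem is used.

Several ingredients are borrowed. Integrating a scalar differential
inequality to bound a settling time is classical \cite{bhat}; see also
\cite[Theorem 2]{garg26}. Nonexpansiveness of the thresholded gradient step
and its equality case are used in \cite{hale}. That piecewise linear maps
obey linear error bounds goes back to Robinson \cite{robinson} (see
\cite{treek} for averaged operators), and we prove the special case we need.
For the scalar threshold, the failure of a global error bound is noted in
\cite[Example 2.3]{bnp}. Confining the $\ell_1$ penalty to a bounded set is
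the ``Lipschitzing trick'' of \cite{dunner}, used there for duality gaps. To
our knowledge, Theorem~\ref{thm:lower} and the use of saturation to restore
FxTS are new.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
The Euclidean norm and its operator norm are written $\|\cdot\|$, and $e_j$
is the $j$th coordinate vector. A vector is $s$-sparse if at most $s$ of its
entries are nonzero. We assume throughout that
\[
  0<\eta\|\Phi\|^2<2,\qquad \kappa_1,\kappa_2>0,\qquad
  0<\alpha_1<1<\alpha_2,
\]
which covers all parameters in the Claim. As in \cite{cappa}, we assume that
\eqref{eq:P} has a unique minimizer $x^*$. This is automatic for injective
$\Phi$. It is also necessary for the conclusion, since every minimizer is an
equilibrium (Lemma~\ref{lem:fix}). We write
$B_R=\{x:\|x-x^*\|\le R\}$ and $B_\infty=\R^N$.

\subsection{Fixed-time stability}
For a system with unique forward solutions and equilibrium $x^*$, the
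\emph{settling time} $T(x_0)\in[0,\infty]$ is the first time at which the
solution starting at $x_0$ equals $x^*$.

\begin{Definition}[\cite{polyakov}]
The point $x^*$ is globally FxTS if it is Lyapunov stable and
$\sup_{x_0\in\R^N}T(x_0)<\infty$.
\end{Definition}

The gains and exponents enter through the increasing function
$\varphi(u)=\kappa_1u^{\alpha_1}+\kappa_2u^{\alpha_2}$. Splitting the
integral at $u=1$ gives
\begin{equation}\label{eq:J}
  J\coloneqq\int_0^\infty\frac{du}{\varphi(u)}
  \le\frac1{\kappa_1(1-\alpha_1)}+\frac1{\kappa_2(\alpha_2-1)}.
\end{equation}

\subsection{An important lemma}
Given a Lipschitz map $Z:\R^N\to\R^N$, consider
\begin{equation}\label{eq:flow}
  \dot x=-\varphi(\|r\|)\frac{r}{\|r\|},\qquad r=x-Z(x),
\end{equation}
with right-hand side zero where $r=0$.

\begin{Lemma}\label{lem:flow}
Let $0<R\le\infty$ and $0\le c<1$, and suppose that
\begin{equation}\label{eq:contr}
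  \|Z(x)-x^*\|\le c\|x-x^*\|\qquad\text{for all }x\in B_R.
\end{equation}
Then \eqref{eq:flow} has a unique forward solution from each $x_0\in B_R$,
its distance to $x^*$ is nonincreasing, and
\[
  T(x_0)\le\tau(c)\coloneqq\frac{J}{(1-c)\sqrt{1-c^2}}.
\]
\end{Lemma}

\begin{proof}
Put $h=x-x^*$ and $d=\|h\|$, so that \eqref{eq:contr} reads
$\|h-r\|\le cd$. The triangle inequality gives $\|r\|\ge(1-c)d$, and squaring
gives the angle estimate
\[
  2\langle h,r\rangle\ge\|r\|^2+(1-c^2)d^2\ge2\sqrt{1-c^2}\,d\,\|r\|.
\]
Hence, on $B_R\setminus\{x^*\}$,
\begin{equation}\label{eq:d}
  \dot d=-\varphi(\|r\|)\frac{\langle h,r\rangle}{d\,\|r\|}
  \le-\sqrt{1-c^2}\,\varphi\big((1-c)d\big).
\end{equation}
The vector field is continuous, so solutions exist locally. By \eqref{eq:d}
they remain in a compact subset of $B_R$ and cannot leave $x^*$. They
therefore exist for all $t\ge0$, and they are unique because the field is
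locally Lipschitz on $B_R\setminus\{x^*\}$. If $d>0$ on $[0,t]$, separating
variables in \eqref{eq:d} yields
\[
  t\sqrt{1-c^2}\le\int_0^\infty\frac{du}{\varphi((1-c)u)}=\frac{J}{1-c}.
  \qedhere
\]
\end{proof}

\subsection{Restricted isometry property}
The next notion is needed only for the comparison with \cite{cappa}.

\begin{Definition}[\cite{candes}]
The matrix $\Phi$ has the RIP of order $k$ with constant $\delta_k\in(0,1)$
if $\big|\|\Phi x\|^2-\|x\|^2\big|\le\delta_k\|x\|^2$ for all $k$-sparse $x$.
\end{Definition}

\section{CAPPA and its Saturated Form}\label{sec:cappa}
\subsection{Modified proximal dynamical systems}
Let $F(x)=\Phi^\intercal(\Phi x-y)$, and let $S$ be the soft threshold,
\[
  S(u)_i=\sign(u_i)\max\{|u_i|-\eta\lambda,0\}.
\]
In each coordinate, $S$ is nondecreasing, $1$-Lipschitz and piecewise
affine. CAPPA is the system \eqref{eq:flow} with $Z=z$, where
$z(x)=S(x-\eta F(x))$; that is,
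\begin{equation}\label{eq:cappa}
  \dot x=-\kappa_1\frac{x-z(x)}{\|x-z(x)\|^{1-\alpha_1}}
         -\kappa_2\frac{x-z(x)}{\|x-z(x)\|^{1-\alpha_2}}.
\end{equation}
Its equilibria are described by a standard fact.

\begin{Lemma}\label{lem:fix}
The only fixed point of $z$ is $x^*$.
\end{Lemma}

\begin{proof}
Checking each coordinate shows that $S(u)=x$ if and only if
$u-x\in\eta\lambda\,\partial\|x\|_1$. Thus $z(x)=x$ if and only if
$0\in F(x)+\lambda\,\partial\|x\|_1$, which says that $x$ minimizes the
convex objective in \eqref{eq:P}.
\end{proof}

Next, fix $b>0$ with $b\ge\|x^*\|_\infty$, and let $\Pi$ clip each
coordinate to $[-b,b]$. \emph{Saturated CAPPA} is \eqref{eq:cappa} with $z$
replaced by $\Pi\circ z$. Choosing $b$ requires no knowledge of $x^*$.
Comparing the objective at $x^*$ and at $0$ gives
$\|x^*\|_1\le\|y\|^2/(2\lambda)$, so any $b>\|y\|^2/(2\lambda)$ will do.

\subsection{Convergence analysis}
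We first verify the hypothesis of Lemma~\ref{lem:flow}.

\begin{Theorem}\label{thm:contraction}
Inequality \eqref{eq:contr} holds with some $c<1$ in each of the following
cases:
\begin{itemize}
  \item[(i)] $Z=z$, $R=\infty$ and $\Phi$ is injective;
  \item[(ii)] $Z=z$ and $R<\infty$;
  \item[(iii)] $Z=\Pi\circ z$ and $R=\infty$.
\end{itemize}
In case (i), one can take $c=\|I-\eta\Phi^\intercal\Phi\|$.
\end{Theorem}

\begin{proof}
Put $G=I-\eta\Phi^\intercal\Phi$ and $u^*=x^*-\eta F(x^*)$. By
Lemma~\ref{lem:fix},
\[
  H(h)\coloneqq z(x^*+h)-x^*=S(u^*+Gh)-S(u^*).
\]
The symmetric matrix $G$ has its eigenvalues in $(-1,1]$, so
\begin{equation}\label{eq:H}
  \|H(h)\|\le\|Gh\|\le\|h\|.
\end{equation}

(i) Here $1$ is not an eigenvalue of $G$, so $c=\|G\|<1$.

(ii) Suppose that $\|H(h)\|=\|h\|$. Then $Gh=h$ by \eqref{eq:H}, so each
$H(h)_i$ lies between $0$ and $h_i$. Equality of the norms forces $H(h)=h$,
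and Lemma~\ref{lem:fix} gives $h=0$. The continuous ratio
$\|H(h)\|/\|h\|$ is therefore less than $1$ for all $h\ne0$.

For small $\rho\in(0,R]$, the scalar threshold is affine on each of the
intervals $[u_i^*-\rho,u_i^*]$ and $[u_i^*,u_i^*+\rho]$. Thus
$H(\theta h)=\theta H(h)$ for $\|h\|\le\rho$ and $0\le\theta\le1$. The
supremum of the ratio over $0<\|h\|\le R$ is then its maximum $c_R<1$ over
the compact set $\rho\le\|h\|\le R$.

(iii) The map $\Pi$ is nonexpansive, fixes $x^*$, and takes values in a cube
of diameter $D=2b\sqrt N$. Hence
\[
  \|\Pi(z(x))-x^*\|\le\min\{\|z(x)-x^*\|,\,D\}.
\]
Using the first bound in $B_{2D}$ and the second outside it gives
$c=\max\{c_{2D},1/2\}$.
\end{proof}

The main result is now immediate.

\begin{Theorem}\label{thm:main}
Let \eqref{eq:P} have a unique minimizer $x^*$. The following hold for all
$\eta\in(0,2/\|\Phi\|^2)$, $\kappa_1,\kappa_2>0$ and $0<\alpha_1<1<\alpha_2$.
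\begin{itemize}
  \item[(i)] If $\Phi$ is injective, $x^*$ is globally FxTS under CAPPA.
  \item[(ii)] For any $\Phi$, the point $x^*$ is Lyapunov stable under
  CAPPA, and the settling time is bounded on every bounded subset of $\R^N$.
  \item[(iii)] For any $\Phi$, the point $x^*$ is globally FxTS under
  saturated CAPPA.
\end{itemize}
\end{Theorem}

\begin{proof}
Apply Lemma~\ref{lem:flow} to the corresponding case of
Theorem~\ref{thm:contraction}. The settling time is at most $\tau(c)$, and
Lyapunov stability holds because $\|x(t)-x^*\|$ is nonincreasing.
\end{proof}

\begin{Remark}
The constant $c$ does not depend on the gains or the exponents. By
\eqref{eq:J}, large enough gains bring $\tau(c)$ below any prescribed time.
Moreover, if $\|x_0-x^*\|+\|x^*\|_\infty\le b$, then
$\|z(x(t))\|_\infty\le b$ for all $t$, so saturation leaves that trajectory
of CAPPA unchanged.
\end{Remark}

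The next theorem shows that part (i) contains every true instance of the
Claim.

\begin{Theorem}\label{thm:lower}
If $\ker\Phi\ne\{0\}$, then there are an index $j$ and constants $C,K>0$
such that the settling time of CAPPA satisfies
\[
  T(Re_j)\ge\frac{R-K\|x^*\|}{C}\qquad\text{for all }R>0.
\]
Consequently, $x^*$ is globally FxTS under CAPPA if and only if $\Phi$ is
injective.
\end{Theorem}

\noindent See Appendix~\ref{app:lower} for the proof.

\begin{Remark}
Linear growth is the exact order; compare the linear-then-exponential decay
in \cite{centorrino}. Since $z$ is nonexpansive, $r(x)=x-z(x)$ is monotone.
For $x=x^*+dn$ with $\|n\|=1$ and $d\ge1$, this gives
$\langle r(x),n\rangle\ge\langle r(x^*+n),n\rangle\ge1-c_1$, where $c_1$ is
the constant $c_R$ for $R=1$. Also $\varphi(u)\ge\kappa u$ with
$\kappa=\min\{\kappa_1,\kappa_2\}$. Hence $\dot d\le-\kappa(1-c_1)$ while
$d\ge1$, and
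\[
  T(x_0)\le\frac{\|x_0-x^*\|}{\kappa(1-c_1)}+\tau(c_1).
\]
\end{Remark}

\begin{Remark}
Inequality \eqref{eq:H} also shows what the RIP does give. Put
$m=\eta(2-\eta\|\Phi\|^2)$ and $\gamma=\sqrt{1-m(1-\delta_{2s})}<1$. For
$2s$-sparse $h$, expanding the square yields
\[
  \|Gh\|^2\le\|h\|^2-m\|\Phi h\|^2\le\gamma^2\|h\|^2.
\]
If $x^*$ is $s$-sparse, this is the contraction at $s$-sparse points stated
in \cite[Theorem 1]{cappa}. For other $x^*$, that statement follows from
Theorem~\ref{thm:contraction}(ii) on a large ball and from
$\|G(x-x^*)\|\le\gamma\|x-x^*\|+2\|x^*\|$ outside it. Since \eqref{eq:d}
uses \eqref{eq:contr} only at the current point, every trajectory along
which $x(t)-x^*$ stays $2s$-sparse settles by time $\tau(\gamma)$. By
Theorem~\ref{thm:lower}, a sparse initial condition does not ensure this.
\end{Remark}

\section{An Explicit Example}\label{sec:example}
The failure of the Claim can be seen by direct computation. Let $N>2s$, let
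$\mathbf 1=(1,\dots,1)^\intercal$, and let the rows of
$\Phi\in\R^{(N-1)\times N}$ be an orthonormal basis of $\mathbf 1^\perp$.
Then
\[
  \|\Phi x\|^2=\|x\|^2-\langle\mathbf 1,x\rangle^2/N.
\]
By the Cauchy--Schwarz inequality, $\Phi$ has the RIP with
$\delta_{2s}=2s/N$, which is arbitrarily small for large $N$. Take $y=0$, so
that the unique minimizer is the sparse vector $x^*=0$.

At $x=\xi\mathbf 1$ with $\xi\ge\eta\lambda$, we have $F(x)=0$ and
$x-z(x)=\eta\lambda\mathbf 1$. CAPPA therefore moves along this ray at the
constant speed $\varphi(\eta\lambda\sqrt N)$, and
\[
  T(\xi\mathbf 1)\ge
  \frac{(\xi-\eta\lambda)\sqrt N}{\varphi(\eta\lambda\sqrt N)}
  \longrightarrow\infty\qquad(\xi\to\infty)
\]
for every choice of parameters. With saturation, the residual equals
$(\xi-b)\mathbf 1$ for $\xi\ge b+\eta\lambda$. It now grows with $\xi$,
which lets the term with exponent $\alpha_2$ take effect.

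\section{Conclusion and Future Work}
An angle estimate and the nonexpansiveness of soft thresholding prove global
fixed-time stability of CAPPA for injective $\Phi$, the only case in which
it holds. For other matrices, one further compactness step gives a uniform
settling time on bounded sets, and a global one after saturation. That step
gives no formula for $c_R$. Bounding it in terms of RIP constants and the
data would turn parts (ii) and (iii) of Theorem~\ref{thm:main} into explicit
rules for choosing the gains.

\begin{thebibliography}{99}

\bibitem{rozell}
C.~J. Rozell, D.~H. Johnson, R.~G. Baraniuk, and B.~A. Olshausen, ``Sparse
coding via thresholding and local competition in neural circuits,''
\emph{Neural Comput.}, vol.~20, no.~10, pp.~2526--2563, 2008.

\bibitem{yu}
L.~Yu, G.~Zheng, and J.-P. Barbot, ``Dynamical sparse recovery with
finite-time convergence,'' \emph{IEEE Trans. Signal Process.}, vol.~65,
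no.~23, pp.~6146--6157, 2017.

\bibitem{cappa}
K.~Garg and M.~Baranwal, ``CAPPA: Continuous-time accelerated proximal point
algorithm for sparse recovery,'' arXiv:2006.02537, 2020.

\bibitem{polyakov}
A.~Polyakov, ``Nonlinear feedback design for fixed-time stabilization of
linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~8,
pp.~2106--2110, 2012.

\bibitem{mvip}
K.~Garg, M.~Baranwal, R.~Gupta, and M.~Benosman, ``Fixed-time stable
proximal dynamical system for solving MVIPs,'' \emph{IEEE Trans. Autom.
Control}, vol.~68, no.~8, pp.~5029--5036, 2023; arXiv:1908.03517.

\bibitem{khan}
V.~K. Khan, V.~K. Varshney, and M.~K. Ahmad, ``Fixed-time convergence of
time-varying neurodynamic systems for mixed variational inequalities,''
arXiv:2605.00002, 2026.

\bibitem{ozaslan}
I.~K. Ozaslan and M.~R. Jovanovi\'c, ``From exponential to finite/fixed-time
stability: Applications to optimization,'' in \emph{Proc. 63rd IEEE Conf.
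Decision and Control}, 2024, pp.~5944--5949.

\bibitem{garg26}
K.~Garg, ``Equivalence of finite- and fixed-time stability to asymptotic
stability,'' arXiv:2603.22802, 2026.

\bibitem{wu}
L.~Wu, Y.~Che, W.~G.~Y. Tan, E.~Iliakis, R.~D. Braatz, and J.~Drgo\v{n}a,
``Fixed-time-stable ODE representation of Lasso,'' arXiv:2604.02069, 2026.

\bibitem{bhat}
S.~P. Bhat and D.~S. Bernstein, ``Finite-time stability of continuous
autonomous systems,'' \emph{SIAM J. Control Optim.}, vol.~38, no.~3,
pp.~751--766, 2000.

\bibitem{hale}
E.~T. Hale, W.~Yin, and Y.~Zhang, ``Fixed-point continuation for
$\ell_1$-minimization: Methodology and convergence,'' \emph{SIAM J. Optim.},
vol.~19, no.~3, pp.~1107--1130, 2008.

\bibitem{robinson}
S.~M. Robinson, ``Some continuity properties of polyhedral multifunctions,''
\emph{Math. Programming Study}, vol.~14, pp.~206--214, 1981.

\bibitem{treek}
K.~van Treek, J.~F. Pe\~na, J.~C. Vera, and L.~F. Zuluaga, ``Linear
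convergence and error bounds for optimization without strong convexity,''
arXiv:2510.27540, 2025.

\bibitem{bnp}
H.~H. Bauschke, D.~Noll, and H.~M. Phan, ``Linear and strong convergence of
algorithms involving averaged nonexpansive operators,'' arXiv:1402.5460,
2014.

\bibitem{dunner}
C.~D\"unner, S.~Forte, M.~Tak\'a\v{c}, and M.~Jaggi, ``Primal-dual rates and
certificates,'' arXiv:1602.05205, 2016.

\bibitem{candes}
E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE
Trans. Inf. Theory}, vol.~51, no.~12, pp.~4203--4215, 2005.

\bibitem{centorrino}
V.~Centorrino, A.~Davydov, A.~Gokhale, G.~Russo, and F.~Bullo, ``On weakly
contracting dynamics for convex optimization,'' \emph{IEEE Control Syst.
Lett.}, vol.~8, 2024.

\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
We construct a function that vanishes at $x^*$, is large at $Re_j$, and can
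decrease only at a bounded rate.

Let $Q$ be the orthogonal projection onto $(\ker\Phi)^\perp$. Put
$A=\eta\Phi^\intercal\Phi$, and let $a$ be its least positive eigenvalue.
Then $A=AQ$, $\|A\|<2$ and $\langle Qh,Ah\rangle\ge a\|Qh\|^2$. Since $S$
moves each coordinate by at most $\eta\lambda$, the vector $w=Gh-H(h)$ has
norm at most $\beta\coloneqq2\eta\lambda\sqrt N$. The residual at $x=x^*+h$
is
\[
  r=h-H(h)=Ah+w.
\]
Choose $v\in\ker\Phi$ and an index $j$ with $v_j=2$, and define
\[
  W(h)=\langle v,h\rangle-\|Qh\|.
\]
This function is Lipschitz with constant $K=1+\|v\|$, so it is locally
Lipschitz in time along each trajectory.

If $a\|Qh\|\ge K\beta$, then $W$ is differentiable at $h$, with
$\nabla W=v-Qh/\|Qh\|$. Since $Av=0$,
\[
  \langle\nabla W,r\rangle
  =-\frac{\langle Qh,Ah\rangle}{\|Qh\|}+\langle\nabla W,w\rangle
  \le-a\|Qh\|+K\beta\le0.
\]
The velocity is a nonnegative multiple of $-r$, so $\dot W\ge0$.

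If $a\|Qh\|<K\beta$, then $\|r\|\le\beta(1+2K/a)$. Wherever $\dot W$ exists,
it then satisfies
\[
  |\dot W|\le K\|\dot x\|\le C\coloneqq K\varphi\big(\beta(1+2K/a)\big).
\]

Thus $\dot W\ge-C$ almost everywhere. Integrating up to the settling time,
at which $W=0$, gives $C\,T(x_0)\ge W(x_0-x^*)$. Finally,
\[
  W(Re_j-x^*)\ge W(Re_j)-K\|x^*\|\ge R-K\|x^*\|.
\]
This proves the lower bound. The equivalence follows from it and
Theorem~\ref{thm:main}(i).
\end{proof}

\end{document}
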